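\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[sort,compress]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Wasserstein Angle Gives the Optimal Small-Response Efficiency of Demand Response With Quadratic Utility and Regular Load Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Demand Response (DR) program can check a self-reported baseline only against a load that the consumer is able to alter. We study how much of the value of DR survives this difficulty. The consumer is risk neutral, has quadratic utility, and knows the distribution of its baseline when it enrolls. The System Operator (SO) knows a finite-dimensional family that contains this distribution, and may use any combination of reports, random calls, penalties and meter history. Under smoothness, tail and identifiability conditions on the family, and for every full-support prior, we find the exact limit of the SO's optimal saving, relative to the first best, as the response becomes small. The limit is the mean squared distance, in a normalized Wasserstein metric, from the desired load shift to the cone of shifts that other consumer types would display without effort. Prior-free menus of self-reported contracts approach it. Over many independent, identically distributed days, the loss at interior types reduces to the Wasserstein--Cram\'er--Rao bound. For a single meter reading such a first-order formula can fail completely: if the load is Gamma or Weibull with shape at least one and an unknown scale that may be as small as zero, no windfall-free program delivers a net reduction.
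\end{abstract}

\section{Introduction}

Demand Response (DR) programs let a System Operator (SO) buy load reductions when supply is expensive. In an incentive-based program, the consumer keeps its flat retail rate and is paid for consuming less than a baseline, the load it would have drawn anyway. The baseline is never observed, and the consumer knows more about it than the SO does. A baseline computed from past consumption can be inflated \cite{chao}. Moreover, a consumer who expects a low load has a reason to enroll and collect a payment for doing nothing.

Muthirayan, Baeyens, Chakraborty, Poolla and Khargonekar \cite{source} proposed to ask the consumer. In their program the consumer reports a baseline before its own uncertainty is resolved. It is then called at random, and if it is not called it pays a penalty for deviating from the report. The realized load thus serves as evidence about the report. But the consumer can alter this evidence, and the alteration is itself load on the grid. This raises a question that lies behind every baseline method. Given what the SO knows about the statistics of the load, what fraction of the value of DR can any program capture, and which program captures it?

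\subsection{Our Contribution}

We answer this question in the limit of small response, for a risk-neutral consumer with the quadratic utility used in \cite{source}. The consumer's private type $s$ is the distribution of its baseline. It belongs to a finite-dimensional family that satisfies the regularity conditions of Section~\ref{sec:consumer}. The model allows many periods, serial correlation, and public signals such as weather and event notices.

To each type we attach a cone $K_s$. It consists of the load shifts that would make type $s$ look like a mixture of other types who make no effort. Let $\lambda$ be the value of load reduction, and let
\[
\eta(s)=\operatorname{dist}(\lambda,K_s)^2/\|\lambda\|^2 .
\]
Our main result, Theorem~\ref{th:cost}, is that for every full-support prior the SO's optimal saving over all programs, as a fraction of the first best, converges to the prior mean of $\eta$. The upper bound comes from an inequality that holds at every response size (Theorem~\ref{th:bound}). The lower bound comes from menus of self-reported contracts that do not use the prior (Theorem~\ref{th:menu}).

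We then study three settings.
\begin{itemize}
\item Over $T$ independent, identically distributed days, $\eta$ at an interior type is within $O(1/T)$ of a closed-form Cram\'er--Rao expression (Theorem~\ref{th:season}). It can be positive even when every day is an event day.
\item For one reading of a Gamma or Weibull load with shape at least one and unknown scale in $[0,\bar s]$, no windfall-free program delivers a net reduction (Theorem~\ref{th:scale}). For exponential load, the first-order bound alone would allow half of the first best.
\item In linear load models, a least-squares tariff without reports is optimal among windfall-free programs, at interior types and at every response size (Theorem~\ref{th:linear}).
\end{itemize}

\subsection{Related Work}

\emph{Baseline estimation} by averaging, regression and control groups has a large literature \cite{coughlin,hatton,sievers}. It ranks methods by prediction error. We rank them by the value they deliver when the consumer is strategic.

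\emph{Mechanisms for private baselines} were proposed in \cite{source,srbm,vuelvas,phantom}. The mechanism of \cite{twostage} asks for the distribution of a finite type and checks it against empirical frequencies over an infinite horizon. Our season-long penalty follows this idea, which is related to the linking of decisions in \cite{js}. The conflict between private baselines, information rents and voluntary enrollment is analyzed in \cite{crampes,astier}. To our knowledge, this literature does not identify the best saving over all programs as a function of a general load model.

\emph{Surplus extraction} results show that a signal correlated with the type can remove information rents \cite{cm,rs,mr}. There the agent cannot alter the signal. Here it can, and the signal is the very quantity that the SO wants to change. Manipulable data in linear-quadratic models are studied in \cite{fk,ball}. Our problem is one of sequential screening \cite{cl}, and Lemma~\ref{lem:env} is a weak form of the dynamic envelope argument of \cite{es,pst}.

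\emph{Wasserstein information} and its Cram\'er--Rao bound are due to Li and Zhao \cite{lz}. Garc\'ia Trillos, Jaffe and Sen \cite{gjs} developed them into a theory of the sensitivity of unbiased estimators. In that theory least squares is optimal for regression, and second moments are optimal for scale families. These works have no strategic agent. Our cone is a one-sided and non-local counterpart of their tangent space, in the spirit of Barankin's bound \cite{barankin}. The adapted gradient that we use also governs adapted Wasserstein sensitivity \cite{bw}. What is new here is that this geometry gives the value of the mechanism design problem.

Section~\ref{sec:setup} sets up the model. Section~\ref{sec:bound} derives the bound and the program that approaches it. Section~\ref{sec:cost} treats the SO's cost, Section~\ref{sec:compare} compares baseline methods, and Section~\ref{sec:concl} concludes.

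\section{Problem Setup}\label{sec:setup}

We describe in turn the market, the consumer and the class of programs. Table~\ref{tab:notation} lists the main symbols.

\begin{table}[t]
\caption{Notation}\label{tab:notation}
\centering\small
\begin{tabular}{cl}
\toprule
$Z_t$ & Public signal in period $t$\\
$\lambda_t$ & Net value of a unit of load reduction\\
$B_t,\ q_t$ & True baseline and metered consumption\\
$x=B-q$ & True load reduction\\
$d$ & Price responsiveness of the consumer\\
$s,\ f$ & True and reported type\\
$F_s$ & Law of $(Z,B)$ for type $s$\\
$U,\ W$ & Consumer's windfall and total welfare gain\\
$W^*$ & First-best welfare gain\\
$\eta(s)$ & Efficiency bound\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Market Model}

There are $T$ periods. Period $t$ contains $n_t$ meter readings, and $n=\sum_t n_t$. A public signal $Z_t$ with finitely many values is revealed at the start of period $t$. The law of $Z=(Z_t)$ is known and does not depend on the consumer.

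The consumer is small relative to the market. A reduction $x_t\in\R^{n_t}$ therefore saves the SO the amount $\lambda_t\cdot x_t$, where $\lambda_t=\lambda_t(Z_{\le t})$ is the marginal cost of supply less the retail price. We put $\Lambda=\E|\lambda|^2$ and assume $\Lambda>0$.

\subsection{Consumer Model}\label{sec:consumer}

After $Z_t$ is revealed, the consumer learns its baseline $B_t\in\R^{n_t}$ and chooses $q_t\in\R^{n_t}$. We impose no sign constraint on $q_t$. Utility is quadratic with second derivative $-1/d$. Hence, net of the retail bill, a reduction $x=B-q$ costs the consumer $|x|^2/(2d)$. The case $T=n=1$ is the quadratic model of \cite{source}. Taking $T=1$ and $n$ large describes a consumer who sees the whole season before consuming.

The law $F_s$ of $(Z,B)$ depends on a private type $s$ in a compact set $S\subset\R^k$. We write $\E_s$ for its expectation. The load model is called \emph{regular} if it satisfies the following three conditions.

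\begin{assumption}\label{as:noise}
For $s$ in a neighborhood of $S$, under $F_s$ we have $B=\Phi_s(Z,\xi)$. The blocks $\xi_t\in\R^{n_t}$ are independent of each other and of $Z$. They have positive $C^1$ densities $\gamma_t$ and satisfy a Poincar\'e inequality, $\operatorname{Var}h(\xi_t)\le C\,\E|\nabla h(\xi_t)|^2$ for Lipschitz $h$. Each $\Phi_s(z,\cdot)$ is a $C^1$ diffeomorphism of $\R^n$. It and its inverse are Lipschitz and causal: output block $t$ depends only on $z_{\le t}$ and on input blocks $1,\dots,t$.
\end{assumption}

\begin{assumption}\label{as:smooth}
For each $s\in S$, the likelihood ratio $L_{s'}=dF_{s'}/dF_s$ exists, and $s'\mapsto L_{s'}$ is a $C^2$ map from a neighborhood of $S$ into $L^2(F_s)$.
\end{assumption}

\begin{assumption}\label{as:penalty}
For each $s\in S$ there are a penalty $\phi\in L^2(F_s)$ and $c>0$ such that $\E_{s'}\phi-\E_s\phi\ge c|s'-s|^2$ for all $s'\in S$.
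\end{assumption}

The Poincar\'e inequality implies that $B$ has moments of all orders. The first two assumptions hold for causal Gaussian models whose means and positive definite covariances are $C^2$ in $s$, provided $\Sigma_{s'}\prec2\Sigma_s$ for all $s,s'\in S$. The third says that some penalty would elicit the type if the load could not be altered. For finite $S$ it is the condition of \cite{cm} that no $F_s$ is a mixture of the others. We verify it in Theorems~\ref{th:season} and~\ref{th:linear}.

\subsection{Incentive-Based Demand Response Programs}

A \emph{program} is any procedure of the following form to which the SO commits.

\paragraph*{{\bf Stage 1} (Enrollment)} The consumer knows $s$ but has seen nothing of $(Z,B)$. It may decline and stay on the retail rate, or enroll and send messages.

\paragraph*{{\bf Stage 2} (Consumption)} During the $T$ periods the SO may issue calls, announce prices, restrict consumption and ask for further messages. Its actions may depend on past messages, past meter readings, the signals so far, and a random seed independent of $(Z,B)$. At the end it makes a payment $R$, possibly negative, that depends on the whole record. The options open to the consumer never depend directly on $s$ or $B$.

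\begin{remark}
Suppose that there are several consumers, with independent types and independent innovations $\xi$. The behavior of the others can then be simulated from the seed, so our upper bounds apply to each consumer. This covers random selection of groups, auctions and control groups.
\end{remark}

\subsection{Consumer's Optimization Problem}

The consumer chooses a strategy, possibly randomized, to solve
\begin{equation}
\text{\bf CP:}\qquad U(s)=\max\ \E_s\big[R-|x|^2/(2d)\big].
\end{equation}
Since it can decline, $U(s)\ge0$. We call $U(s)$ the \emph{windfall}, because it is the payment in excess of hardship. A program is \emph{windfall-free} if $U\equiv0$. The welfare gain is
\begin{equation}
W(s)=\E_s\big[\lambda\cdot x-|x|^2/(2d)\big]\le W^*:=d\Lambda/2,
\end{equation}
with equality for $x=d\lambda$. The SO saves $W(s)-U(s)$.

We regard a program as coming with an optimal strategy for each type. We require only that $x$ and the realized payoff be square integrable under that strategy, and that $U$ and $W$ be measurable in $s$.

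The \emph{small-response limit} is $d\to0$ with the load model fixed. It is the regime in which the efficient reduction $d\lambda$ is small compared with the variation of the load.

\section{Efficiency Bound and Optimal Program}\label{sec:bound}

We first show that the way one type responds to a program determines a windfall that other types can claim. We then derive the bound and a program that approaches it. Assumptions~\ref{as:noise} and~\ref{as:smooth} hold throughout this section.

\subsection{The Consumer's Second Stage Problem}

Fix $s$ and let $\cG_t=\sigma(Z_{\le t},B_{\le t})$. Let $\cA_s$ be the Hilbert space of square-integrable processes $P=(P_t)$ in which $P_t\in\R^{n_t}$ is $\cG_t$-measurable. Its inner product is $\ip{P}{P'}=\E_s[P\cdot P']$.

Let $\cC$ be the class of functions $\psi(z,b)$ that are $C^1$ in $b$ with bounded gradient. The \emph{adapted gradient} of $\psi\in\cC$ is
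\[
(D\psi)_t=\E_s[\nabla_{b_t}\psi\mid\cG_t].
\]
Under the tariff $R=\psi(Z,q)$, the process $-D\psi$ is the marginal reward for reduction that the consumer perceives at its baseline. Let $\cH_s$ be the closure of $D\cC$ in $\cA_s$. It contains $\lambda=D(\lambda\cdot b)$.

\begin{lemma}\label{lem:vel}
For each $s'$ near $S$ there is a unique $v_{s'}\in\cH_s$ such that
\begin{equation}\label{eq:vel}
\E_{s'}\psi-\E_s\psi=\ip{-D\psi}{v_{s'}}\quad\text{for all }\psi\in\cC .
\end{equation}
It is the image of $L_{s'}-1$ under an injective bounded linear map. In particular, $s'\mapsto v_{s'}$ is $C^2$ and $v_s=0$.
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

To first order in $\epsilon$, a consumer of type $s$ who reduces its load by $\epsilon v_{s'}$ produces the law $(1-\epsilon)F_s+\epsilon F_{s'}$. When $T=1$, $v_{s'}$ is, up to sign, the usual Wasserstein velocity of this mixture.

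Now take an arbitrary program. Define the \emph{effective price} of type $s$ by $P=\E_s[x\mid Z,B]/d$. It lies in $\cA_s$, and Jensen's inequality gives
\begin{equation}\label{eq:jensen}
W(s)\le d\big(\ip{\lambda}{P}-\tfrac12\|P\|^2\big).
\end{equation}
The next lemma needs no smoothness of the program.

\begin{lemma}\label{lem:env}
In every program, $P\in\cH_s$ and
\[
U(s')-U(s)\ge\ip{P}{v_{s'}}\quad\text{for all }s'\in S.
\]
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

\subsection{The Efficiency Bound}

\begin{definition}
For a finite nonnegative measure $\nu$ on $S$, put $v_\nu=\int v_{s'}\,\nu(ds')$. Let $K_s\subset\cH_s$ be the closure of the set of all $v_\nu$. The efficiency bound of type $s$ is
\[
\eta(s)=\frac1\Lambda\,\min_{v\in K_s}\|\lambda-v\|^2\in[0,1].
\]
\end{definition}

Thus $\eta(s)$ is the squared sine of the angle between $\lambda$ and $K_s$ when that angle is acute, and is one otherwise. It does not depend on $d$.

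Let $K_s^\circ=\{P\in\cH_s:\ip{P}{v_{s'}}\le0\ \text{for all }s'\in S\}$ be the polar cone, and let $P^*$ be the projection of $\lambda$ onto it. Moreau's decomposition \cite{moreau} writes $\lambda$ as the orthogonal sum of its projections onto $K_s$ and $K_s^\circ$. Hence
\begin{equation}\label{eq:moreau}
\Lambda\eta(s)=\|P^*\|^2=\ip{\lambda}{P^*}
=\max_{P\in K_s^\circ}\big(2\ip{\lambda}{P}-\|P\|^2\big).
\end{equation}

\begin{theorem}\label{th:bound}
Let Assumptions~\ref{as:noise} and~\ref{as:smooth} hold. For every $d>0$, every program, every $s\in S$ and every finite measure $\nu\ge0$ on $S$,
\begin{equation}\label{eq:main}
W(s)\le\frac d2\|\lambda-v_\nu\|^2+d\int\big(U(s')-U(s)\big)\,\nu(ds').
\end{equation}
This has two consequences.
\begin{enumerate}
\item[i)] If $U$ is constant, and in particular if the program is windfall-free, then $W(s)\le\eta(s)W^*$.
\item[ii)] Let $\mu$ be a probability measure with support $S$. Along any sequence of programs and values of $d$ for which $\int U\,d\mu\to0$, we have $\limsup W(s)/W^*\le\eta(s)$ for every $s$.
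\end{enumerate}
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

As an example, take one reading, no signal and $\lambda>0$. Writing $F_s$ also for the distribution function, we get $v_{s'}=(F_{s'}-F_s)/F_s'$. Suppose that there are two Gaussian types with the same variance and means $\ell<h$. Then $\eta(\ell)=1$ and
\[
\eta(h)=1-\frac{(h-\ell)^2}{\int(F_\ell-F_h)^2/F_h'\,db}.
\]
This tends to one as the types separate and to zero as they merge. If the load could not be altered, any separation at all would allow the type to be elicited at no cost \cite{cm,rs}.

\subsection{Approaching the Bound With Self-Reports}

For a tariff $\psi\in\cC$ define
\[
N(s,\psi)=\|D\psi\|^2,\qquad A(s,\psi)=-\E_s[\lambda\cdot\nabla\psi],
\]
where $D$ and the norm are those of type $s$. For $M\ge1$, the menu $\cM_M$ consists of all pairs $(f,\psi)$ with $f\in S$ such that
\begin{enumerate}
\item[a)] $|\psi|\le M$, $|\nabla\psi|\le M$, and $\nabla\psi$ is $M$-Lipschitz;
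\item[b)] $\E_f\psi=0$ and $\E_s\psi\le-|s-f|^2/M$ for all $s\in S$;
\item[c)] $N(f,\psi)\le A(f,\psi)$.
\end{enumerate}
By b), a consumer who does not respond earns nothing on average from the tariff, and loses money if its report $f$ is false. Condition c) ensures that what a truthful consumer gains by responding is, to leading order, no more than the value created.

An enrolling consumer chooses a pair from $\cM_M$ and is paid
\begin{equation}\label{eq:pay}
R=\psi(Z,q)-(1-\alpha)\,\frac d2\,N(f,\psi).
\end{equation}
Here $\alpha\in(0,1]$ is the consumer's share of the gain. Let $\eta_M(s)$ be the maximum of $N(s,\psi)/\Lambda$ over $(s,\psi)\in\cM_M$, or zero if there is no such pair.

\begin{theorem}\label{th:menu}
Let the load model be regular. Then $\eta_M(s)\uparrow\eta(s)$ for every $s\in S$ as $M\to\infty$. For each $M$ there is a constant $C$ such that the following hold for all $d\le1/C$, all $s\in S$ and every optimal strategy under \eqref{eq:pay}.
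\begin{enumerate}
\item[i)] An enrolling consumer reports $f$ with $|f-s|\le C\sqrt d$.
\item[ii)] If $\alpha=1$, then $W(s)\ge(\eta_M(s)-C\sqrt d)W^*$ and $U(s)\le W(s)+C\sqrt d\,W^*$.
\item[iii)] If $\alpha=d^{1/4}$, then $W(s)-U(s)\ge(\eta_M(s)-Cd^{1/4})W^*$.
\end{enumerate}
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

These programs use neither a prior nor random calls. The program with $\alpha=1$ does not use $d$ either. Knowledge of $d$ serves only to transfer the gain from the consumer to the SO.

\section{SO's Cost}\label{sec:cost}

Let the type be drawn from a prior $\mu$, and let $J_0$ be the SO's expected cost without DR. Its cost with a program is
\[
J_{SO}=J_0-\int(W-U)\,d\mu .
\]
The SO may now tailor the program to $\mu$ and $d$, and it may pay windfalls or exclude types.

\begin{theorem}\label{th:cost}
Let the load model be regular and let $\mu$ have support $S$. As $d\to0$,
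\begin{equation}
\inf_{\text{all programs}}J_{SO}=J_0-W^*\int\eta\,d\mu+o(d).
\end{equation}
The supremum of $\int W\,d\mu$ over programs with $J_{SO}\le J_0$ is also $W^*\int\eta\,d\mu+o(d)$.
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

To leading order, therefore, the prior only supplies the weights in an average. The achievable efficiency of each type is a property of the load model.

\subsection{A Long Season}

Suppose that the days $(Z_t,B_t)$ are independent and identically distributed under each type, and that $\lambda_t=\lambda_1(Z_t)$. In the one-day model, let $w_j$ be the derivative of $v_{s'}$ in $s'_j$ at $s'=s$, and put
\[
I(s)=\big(\E_s[w_i\cdot w_j]\big)_{ij},\qquad
\chi(s)=\E_s[\lambda_1\cdot B_1].
\]
The matrix $I(s)$ is the Wasserstein information matrix \cite{lz}, and $\chi$ is the value-weighted mean baseline.

\begin{theorem}\label{th:season}
Let the one-day model satisfy Assumptions~\ref{as:noise} and~\ref{as:smooth}. Suppose that distinct types have distinct laws, and that the derivative of $s'\mapsto L_{s'}$ at $s$ is injective for each $s\in S$. Then the $T$-day model is regular for $T\ge2$. For each interior point $s$ of $S$ there is a constant $C$ such that the efficiency bound $\eta^{(T)}$ of the $T$-day model satisfies
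\[
\eta^{(\infty)}(s)-C/T\le\eta^{(T)}(s)\le\eta^{(\infty)}(s),
\]
where
\begin{equation}\label{eq:wcr}
\eta^{(\infty)}(s)=1-\frac{\nabla\chi(s)^\top I(s)^{-1}\nabla\chi(s)}{\E|\lambda_1|^2}.
\end{equation}
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

The numerator in \eqref{eq:wcr} is the Wasserstein--Cram\'er--Rao bound for estimating $\chi$ \cite{lz,gjs}. The tariff in the proof adds to a daily reward a quadratic penalty on season averages, centered at the report. The distortion caused by this penalty stays bounded as $T$ grows.

For example, let the daily load be Gaussian with mean $m(s)$ and standard deviation $\sigma(s)$, with $s$ scalar, and let $\lambda_t$ be constant. Under the hypotheses of the theorem,
\[
\eta^{(\infty)}(s)=\frac{\sigma'(s)^2}{m'(s)^2+\sigma'(s)^2}.
\]
Every day is an event day here, so there are no reference days. A positive share of the value is still attainable when $\sigma'(s)\ne0$, because the variability of the load is evidence of its level.

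\subsection{A Single Event}

Formula \eqref{eq:wcr} accounts only for small misreports. In a single event, large misreports can be decisive. We show this for consumers of unknown size. The result holds for every $d$ and does not use Assumptions~\ref{as:noise}--\ref{as:penalty}.

\begin{theorem}\label{th:scale}
Let $T=1$ with no signal, and let $B=s\Theta$ with $s\in[0,\bar s]$. Suppose that $\lambda$ and $\Theta$ have positive entries and that $\E|\Theta|^2<\infty$. Fix $d>0$ and $s\in(0,\bar s)$.
\begin{enumerate}
\item[i)] Every windfall-free program satisfies
\[
\frac{W(s)}{W^*}\le1-\frac{(\lambda\cdot\E\Theta)^2}{|\lambda|^2\,\E|\Theta|^2}.
\]
\item[ii)] With $c=\lambda\cdot\E\Theta/\E|\Theta|$, the tariff
\[
R=c\,|q+d\lambda|-\lambda\cdot q-\tfrac d2(|\lambda|^2+c^2)
\]
is windfall-free and, when the consumer enrolls, attains
\[
\frac{W(s)}{W^*}=1-\frac{(\lambda\cdot\E\Theta)^2}{|\lambda|^2\,(\E|\Theta|)^2}.
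\]
\item[iii)] Let $n=1$, and let $\Theta$ have the law of $\int_0^\infty e^{-X_r}dr$ for a possibly killed subordinator $X$. Then every program with $U(s')\le U(s)$ for all $s'<s$ has $\E_s x\le0$. This covers all Gamma and Weibull laws with shape at least one.
\end{enumerate}
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

Take $n$ independent exponential readings with the same mean and the same value. The bound in i) equals $1/2$ for every $n$, and the efficiency in ii) tends to $1/2$ by the law of large numbers. For $n=1$, part iii) shows that the best windfall-free efficiency is zero.

\section{Self-Reports vs.\ Baseline Estimation Methods}\label{sec:compare}

Averaging and regression baselines rest on a linear model
\begin{equation}\label{eq:linear}
B=B^0+H(Z)\,s .
\end{equation}
Here the law of $(Z,B^0)$ is known, the rows of $H$ in period $t$ depend only on $Z_{\le t}$, and $\E[H^\top H]$ is invertible. Let
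\[
P^\circ=\lambda-H\,\E[H^\top H]^{-1}\E[H^\top\lambda]
\]
be the residual of the least-squares regression of $\lambda$ on $H$.

\begin{theorem}\label{th:linear}
If the model \eqref{eq:linear} satisfies Assumptions~\ref{as:noise} and~\ref{as:smooth}, then it is regular, and $\eta(s)=\E|P^\circ|^2/\Lambda$ at every interior point of $S$. For every $d$, the tariff
\[
R=P^\circ\cdot\big(\E[B^0\mid Z]-q\big)-\tfrac d2\,\E|P^\circ|^2
\]
is windfall-free and, when the consumer enrolls, attains this efficiency.
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

The optimal tariff needs no report and does not depend on the covariance of the noise. Table~\ref{tab:examples} lists four cases, each with one event hour and mean-zero noise.

\begin{table}[t]
\caption{Efficiency Bound at Interior Types of Linear Models}\label{tab:examples}
\centering\small
\begin{tabular}{p{0.68\columnwidth}c}
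\toprule
Load model & $\eta$\\
\midrule
One hour, unknown level, event certain & $0$\\
One hour, unknown level, event occurs with probability $p$ after enrollment & $1-p$\\
Event hour and $m$ reference hours, common unknown level & $\frac{m}{m+1}$\\
Event day and $m$ reference days, two hours a day; unknown level for each hour and unknown shift of the event day & $\frac{m}{2m+2}$\\
\bottomrule
\end{tabular}
\end{table}

The first two rows clarify the role of random calls in \cite{source}. Theorem~1 of that paper shows that expected marginal utility equals the retail price. With quadratic utility this says that $\E x=0$, where the average includes the call. If the reward is $\pi_2$ and the calling probability is $p$, each called consumer reduces by $d\pi_2$, and each uncalled consumer adds $dp\pi_2/(1-p)$ on average. When both groups consume during the same event, the two effects cancel. The cost analysis in \cite{source} counts only the first. A relative loss of order $p$ is attainable if $p$ is instead the probability that relief is needed at all, as in the second row.

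In the third row, the optimal tariff pays for reductions below the plain average of the $m$ reference hours. The rate is $m/(m+1)$ times the value of reduction, and there is a fixed fee. This is the unadjusted form of the CAISO $m/m$ baseline \cite{caiso}.

In the fourth row, the optimal tariff also adds to the baseline the excess of the pre-event hour over its own reference average. This is an additive day-of adjustment. If the consumer has no private information about the event day, the bound returns to $m/(m+1)$, while the adjusted tariff still attains only $m/(2m+2)$. An unnecessary adjustment therefore costs exactly half of the attainable value.

\section{Conclusion}\label{sec:concl}

For a risk-neutral consumer with quadratic utility and a regular load model, we found the optimal cost of DR over all programs in the small-response limit. It is determined by the angle between the desired load shift and the shifts that other types would display without effort. Self-reported contracts approach this cost without using a prior.

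Outside the special models treated above, we have not determined the optimum at a fixed response size. We also make no claim that the general menu is easy to compute. Non-quadratic utility, participation constraints that hold after the load is realized, and public signals correlated with the type are not covered.

\appendix

\subsection{Proof of Lemma~\ref{lem:vel}}

Expectations here and in the next proof are under $F_s$. By Assumption~\ref{as:noise}, functions of $(Z,B)$ can be read as functions of $(Z,\xi)$. The class $\cC$ is the same in both coordinates, and $\cG_t=\sigma(Z_{\le t},\xi_{\le t})$. Put $\cG_t^-=\sigma(Z_{\le t},\xi_{<t})$ and
\[
\Delta_tY=\E[Y\mid\cG_t]-\E[Y\mid\cG_t^-].
\]
The $\Delta_t$ are mutually orthogonal projections in $L^2(F_s)$. Let $\mathcal N$ be the range of $\sum_t\Delta_t$.

The conditional law of $Z_t$ given $\cG_{t-1}$ is the same for all types. Hence $\E[L_{s'}\mid\cG_t^-]=\E[L_{s'}\mid\cG_{t-1}]$, where $\cG_0$ is trivial. Summing over $t$ shows that $L_{s'}-1\in\mathcal N$.

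Let $J$ be the Jacobian of $\Phi_s$ in $\xi$. Both $J$ and $J^{-1}$ are bounded and block lower triangular, and their $t$-th block rows are $\cG_t$-measurable. So multiplication by $J$ is an isomorphism of $\cA_s$, with adjoint $(J^*P)_t=\E[(J^\top P)_t\mid\cG_t]$. For $\psi\in\cC$, the chain rule and the tower property give
\begin{equation}\label{eq:chain}
\nabla_{\xi_t}\E[\psi\mid\cG_t]=(J^*D\psi)_t .
\end{equation}
The Poincar\'e inequality in $\xi_t$ now gives $\|\Delta_t\psi\|^2\le C\|(J^*D\psi)_t\|^2$. Therefore, for $g\in\mathcal N$,
\[
|\E[g\psi]|=\Big|\E\Big[g\sum_t\Delta_t\psi\Big]\Big|\le C'\|g\|\,\|D\psi\| .
\]
By the Riesz theorem there is a unique $Vg\in\cH_s$ with $\E[g\psi]=\ip{-D\psi}{Vg}$ for all $\psi\in\cC$. The map $V$ is linear and bounded. It is injective because $\cC$ is dense in $L^2(F_s)$. Take $v_{s'}=V(L_{s'}-1)$.

\subsection{Proof of Lemma~\ref{lem:env}}

Let $\rho(Z,\xi)$ be the realized payoff of the optimal strategy of type $s$, averaged over all randomization by the SO and the consumer. Then $\rho\in L^2(F_s)$ and $\E\rho=U(s)$.

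\emph{Step 1: a weak derivative.} Fix $t$. Let $u(z_{\le t},\xi_{\le t})\in\R^{n_t}$ be $C^1$ and compactly supported, and view it as a process that vanishes outside period $t$. For small $|\epsilon|$, the map $\xi\mapsto\xi^\epsilon=\xi+\epsilon u$ is a diffeomorphism. Relative to the law of $(Z,\xi)$, the pair $(Z,\xi^\epsilon)$ has density
\[
1-\epsilon\operatorname{div}_{\xi_t}(\gamma_tu)/\gamma_t+o(\epsilon),
\]
with a uniform error term.

By causality, the consumer can compute $B^\epsilon=\Phi_s(Z,\xi^\epsilon)$ period by period and act as if it were the baseline. The true reduction then falls short of the simulated one by $e^\epsilon=B^\epsilon-B$. Expanding the quadratic cost shows that this deviation earns
\[
\E\rho(Z,\xi^\epsilon)+\E[P(Z,\xi^\epsilon)\cdot e^\epsilon]-\E|e^\epsilon|^2/(2d).
\]
We have $|e^\epsilon|\le C|\epsilon|$ and $e^\epsilon/\epsilon\to Ju$. After changing variables to $\xi^\epsilon$, dominated convergence shows that the payoff is differentiable at $\epsilon=0$. It is maximal there, so
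\[
\E\big[\rho\operatorname{div}_{\xi_t}(\gamma_tu)/\gamma_t\big]=\ip{P}{Ju}.
\]
Since $u$ is arbitrary, $\E[\rho\mid\cG_t]$ has the weak gradient $-(J^*P)_t\in L^2$ in the variable $\xi_t$.

\emph{Step 2: approximation.} The density of $\xi$ is positive and continuous. Truncating values, cutting off and mollifying therefore gives smooth, compactly supported functions $m_{t,j}(z_{\le t},\xi_{\le t})$ such that, in $L^2$ as $j\to\infty$,
\[
m_{t,j}\to\E[\rho\mid\cG_t],\qquad \nabla_{\xi_t}m_{t,j}\to-(J^*P)_t .
\]
Put $\psi_j=\sum_t\Delta_tm_{t,j}$. Then $\psi_j\in\cC$ and $\psi_j\to\sum_t\Delta_t\rho$ in $L^2$.

Terms of $\psi_j$ with index below $t$ do not depend on $\xi_t$. Terms with index above $t$ have zero mean given $\cG_t$. So \eqref{eq:chain} gives $(J^*D\psi_j)_t=\nabla_{\xi_t}m_{t,j}$. Since $J^*$ is an isomorphism, $-D\psi_j\to P$. Thus $P\in\cH_s$.

\emph{Step 3: imitation.} Type $s'$ can follow the strategy of type $s$. This earns $\E[L_{s'}\rho]$, which is well defined by the Cauchy--Schwarz inequality. Using $L_{s'}-1\in\mathcal N$ and \eqref{eq:vel},
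\begin{align*}
U(s')-U(s)&\ge\E[(L_{s'}-1)\rho]\\
&=\lim_j\E[(L_{s'}-1)\psi_j]=\ip{P}{v_{s'}}.
\end{align*}

\subsection{Proof of Theorem~\ref{th:bound}}

We have
\begin{align*}
\ip{\lambda}{P}-\tfrac12\|P\|^2
&=\ip{\lambda-v_\nu}{P}-\tfrac12\|P\|^2+\ip{P}{v_\nu}\\
&\le\tfrac12\|\lambda-v_\nu\|^2+\ip{P}{v_\nu}.
\end{align*}
Combining this with \eqref{eq:jensen} and Lemma~\ref{lem:env} proves \eqref{eq:main}. Part i) follows by taking the infimum over $\nu$.

For ii), let $\nu$ have a bounded density with respect to $\mu$. Then $\int U\,d\nu\to0$. Since $U(s)\ge0$, \eqref{eq:main} gives
\[
\limsup W(s)/W^*\le\|\lambda-v_\nu\|^2/\Lambda .
\]
The map $s'\mapsto v_{s'}$ is continuous and $\mu$ has support $S$. So each $v_{s'}$ is the limit of its $\mu$-averages over shrinking balls around $s'$. The vectors $v_\nu$ with bounded density are therefore dense in $K_s$, which proves ii).

\subsection{Proof of Theorem~\ref{th:menu}}

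We need an approximation that preserves a continuum of incentive constraints.

\begin{lemma}\label{lem:approx}
Let $E_0$ be a dense subspace of a Hilbert space $E$, and let $s\in S$. Let $s'\mapsto a_{s'}\in E$ be $C^2$ near $S$, with $a_s=0$. For every $y\in E$ and $\epsilon>0$ there is $y'\in E_0$ with $\|y'-y\|\le\epsilon$ and
\[
|\ip{y'-y}{a_{s'}}|\le\epsilon|s'-s|^2\quad\text{for all }s'\in S.
\]
\end{lemma}
\begin{proof}
Let $\dot a_1,\dots,\dot a_k$ be the partial derivatives at $s$, and put $\Gamma y=(\ip{y}{\dot a_i})_i$. The space $\Gamma E_0$ is dense in the finite-dimensional space $\Gamma E$, so the two are equal. Choose a linear right inverse $G:\Gamma E\to E_0$ of $\Gamma$.

If $y_j\in E_0$ converge to $y$, then $y_j'=y_j+G\Gamma(y-y_j)$ also converge to $y$, and $\Gamma y_j'=\Gamma y$. By smoothness and compactness,
\[
\Big\|a_{s'}-\sum_i(s'_i-s_i)\dot a_i\Big\|\le C|s'-s|^2\quad\text{on }S.
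\]
Hence $|\ip{y'_j-y}{a_{s'}}|\le C\|y_j'-y\|\,|s'-s|^2$. Take $j$ large.
\end{proof}

\emph{Step 1: $\eta_M\uparrow\eta$.} The menus grow with $M$. If $(s,\psi)\in\cM_M$, then $P=-D\psi\in K_s^\circ$ by b) and \eqref{eq:vel}. By c) and \eqref{eq:moreau},
\[
N(s,\psi)\le2\ip{\lambda}{P}-\|P\|^2\le\Lambda\eta(s).
\]
So $\eta_M\le\eta$.

For the converse, assume $\eta(s)>0$. Smooth compactly supported functions are dense in $L^2(F_s)$. By cutting off and mollifying elements of $\cC$, their adapted gradients are dense in $\cH_s$.

Apply Lemma~\ref{lem:approx} with $a_{s'}=L_{s'}-1$ to the penalty in Assumption~\ref{as:penalty}. This shows that $\phi$ may be taken smooth and compactly supported, with a smaller $c>0$. Now fix $\delta>0$, and apply the lemma with $a_{s'}=v_{s'}$ and $y=P^*\in K_s^\circ$. It gives a smooth compactly supported $\psi'$ with $\|D\psi'+P^*\|\le\delta$ and
\[
\E_{s'}\psi'-\E_s\psi'\le\tfrac12\delta c|s'-s|^2 .
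\]
The function $\psi=\psi'-\delta\phi$ then satisfies
\[
\E_{s'}\psi-\E_s\psi\le-\tfrac12\delta c|s'-s|^2,
\]
and $-D\psi\to P^*$ as $\delta\to0$.

Subtract $\E_s\psi$ from $\psi$ and multiply by $A(s,\psi)/N(s,\psi)$. By \eqref{eq:moreau}, this factor tends to one. For small $\delta$, the resulting tariff satisfies c) with equality, and satisfies a) and b) for large $M$, with $f=s$. Its value of $N$ tends to $\Lambda\eta(s)$ as $\delta\to0$.

\emph{Step 2: response to one tariff.} From now on $M$ is fixed. All $O(\cdot)$ terms are uniform over types, over $\cM_M$ and over $\alpha$. For $dM<1$, the functional $\E_s[\psi(Z,B-x)-|x|^2/(2d)]$ is continuous and strongly concave on $\cA_s$. Its unique maximizer satisfies
\[
x_t=-d\,\E_s[\nabla_{b_t}\psi(Z,B-x)\mid\cG_t].
\]
Hence $|x_t|\le dM$ and $\|x+dD\psi\|\le dM\|x\|=O(d^2)$. By Taylor's formula, type $s$ obtains from $(f,\psi)$ the payoff
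\begin{equation}\label{eq:payoff}
\E_s\psi+\tfrac d2\big[N(s,\psi)-(1-\alpha)N(f,\psi)\big]+O(d^2),
\end{equation}
and the welfare gain is
\begin{equation}\label{eq:welfare}
d\,A(s,\psi)-\tfrac d2N(s,\psi)+O(d^2).
\end{equation}

\emph{Step 3: continuity.} By Assumption~\ref{as:smooth}, $s\mapsto F_s$ is Lipschitz on $S$ in total variation. Also,
\[
N(s,\psi)=\max_y\ \E_s[2y\cdot\nabla\psi-|y|^2],
\]
where $y$ ranges over adapted Borel processes with $|y_t|\le M$. This class does not depend on $s$, and the integrands are uniformly bounded. So $N$ is Lipschitz in $s$, uniformly in $\psi$, and the same is true of $A$.

By the Arzel\`a--Ascoli theorem, the tariffs satisfying a) form a compact set under local $C^1$ convergence. By bounded convergence, $N$, $A$, $\E_s\psi$ and the consumer's value are jointly continuous in $(s,\psi)$. So is the welfare gain, by strong concavity. Thus $\cM_M$ is compact, an optimal choice exists and can be selected measurably in $s$, and $\eta_M$ is upper semicontinuous.

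\emph{Step 4: the choice from the menu.} A truthful report with the best available tariff, or declining if there is none, shows that
\begin{equation}\label{eq:truth}
U(s)\ge\alpha\,\eta_M(s)W^*-O(d^2).
\end{equation}
If the consumer declines, then $U(s)=W(s)=0$ and $\eta_M(s)=O(d/\alpha)$, so the claims hold.

Suppose that it chooses $(f,\psi)$. Its payoff \eqref{eq:payoff} is nonnegative, so b) gives $|s-f|^2/M\le-\E_s\psi=O(d)$. This proves i). Write $N=N(f,\psi)$. By Step~3, \eqref{eq:payoff} and $\E_s\psi\le0$,
\[
U(s)\le\alpha\tfrac d2N+O(d^{3/2}).
\]
Comparison with \eqref{eq:truth} gives $N\ge\Lambda\eta_M(s)-O(\sqrt d/\alpha)$. By Step~3, \eqref{eq:welfare} and c),
\[
W(s)\ge\tfrac d2N-O(d^{3/2}).
\]
These inequalities prove ii) when $\alpha=1$. In general they give
\[
W(s)-U(s)\ge\eta_M(s)W^*-O(\alpha d+d^{3/2}/\alpha),
\]
which proves iii) when $\alpha=d^{1/4}$. The bounds pass to randomized optimal choices by averaging.

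\subsection{Proof of Theorem~\ref{th:cost}}

The function $\eta=\sup_M\eta_M$ is Borel. The empty program has cost $J_0$, so we may restrict attention to programs with $J_{SO}\le J_0$. These satisfy
\[
0\le\int U\,d\mu\le\int W\,d\mu\le W^*\to0 .
\]
Since $W/W^*\le1$, Theorem~\ref{th:bound}~ii) and Fatou's lemma give
\[
\limsup\frac1{W^*}\int W\,d\mu\le\int\eta\,d\mu
\]
along every sequence of such programs with $d\to0$. This bounds both the welfare gain and the saving from above.

By Theorem~\ref{th:menu}~iii), for each $M$ there are programs that save at least $W^*(\int\eta_M\,d\mu-Cd^{1/4})$. Use the empty program if this is negative. The welfare gain is at least the saving. Let $d\to0$ and then $M\to\infty$, using monotone convergence.

\subsection{Proof of Theorem~\ref{th:season}}

Write $\omega_t=(Z_t,B_t)$. Assumptions~\ref{as:noise} and~\ref{as:smooth} pass to products, the latter because the $T$-day likelihood ratio is a tensor power of the daily one.

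\emph{Step 1: a statistic that identifies the type.} Fix $s\in S$. There is a smooth vector-valued daily statistic $h$, bounded and with bounded gradient, such that
\[
\E_sh=0,\qquad|\E_{s'}h|\ge|s'-s|\quad\text{for all }s'\in S.
\]
Indeed, smooth compactly supported functions are dense in $L^2(F_s)$. So finitely many of them make the derivative of $s'\mapsto\E_{s'}h$ injective at $s$, which gives a linear lower bound near $s$. Every other type is distinguished from $s$ by one further function, and so is a neighborhood of that type. By compactness, finitely many functions suffice. Center and rescale them.

The penalty $h(\omega_1)\cdot h(\omega_2)$ has mean $|\E_{s'}h|^2$ under type $s'$. This verifies Assumption~\ref{as:penalty} for $T\ge2$.

\emph{Step 2: the upper bound.} Let $s$ be interior. By Lemma~\ref{lem:vel}, the $w_j$ are linearly independent. By \eqref{eq:vel}, $\ip{\lambda_1}{w_j}=-\partial_j\chi(s)$. Let $r$ be the component of $\lambda_1$ orthogonal to all the $w_j$. Then $\|r\|^2=\eta^{(\infty)}(s)\,\E|\lambda_1|^2$.

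For a $T$-day function $\psi\in\cC$, differentiate the product measure and apply the one-day identity \eqref{eq:vel} with the other days held fixed. This gives
\[
\partial_{s'_j}\E_{s'}\psi\big|_{s'=s}=-\sum_t\E_s[w_j(\omega_t)\cdot(D\psi)_t].
\]
By density, for every $P$ in the $T$-day space $\cH_s$, the $j$-th derivative of $s'\mapsto\ip{P}{v_{s'}}$ at $s$ is $\sum_t\E_s[w_j(\omega_t)\cdot P_t]$. For $P=P^*$ this function has an interior maximum at $s$, so the derivative vanishes. Hence
\[
\|P^*\|^2=\ip{\lambda}{P^*}=\sum_t\E_s[r(\omega_t)\cdot P_t^*]\le\sqrt T\,\|r\|\,\|P^*\| .
\]
This proves $\eta^{(T)}\le\eta^{(\infty)}$.

\emph{Step 3: the lower bound.} Since $r$ is orthogonal to the $w_j$, in the one-day model $\ip{r}{v_{s'}}=O(|s'-s|^2)$ on $S$. By Lemma~\ref{lem:approx}, there is a constant $\kappa$ with the following property. There are daily tariffs $\psi_1\in\cC$, with $r_1=-\nabla\psi_1$ arbitrarily close to $r$, such that $\E_{s'}\psi_1-\E_s\psi_1\le\kappa|s'-s|^2$ on $S$. Define
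\[
\psi=\sum_t\psi_1(\omega_t)-\frac{\kappa}{T-1}\sum_{t\ne\tau}h(\omega_t)\cdot h(\omega_\tau).
\]
Then
\[
\E_{s'}\psi-\E_s\psi\le\kappa T\big(|s'-s|^2-|\E_{s'}h|^2\big)\le0,
\]
so $P=-D\psi\in K_s^\circ$. Its components are $P_t=r_1(\omega_t)+e_t$, where
\[
e_t=\frac{2\kappa}{T-1}\,\nabla h(\omega_t)^\top\sum_{\tau<t}h(\omega_\tau).
\]
The $h(\omega_\tau)$ are independent and centered under $F_s$. Hence $\E_s[e_t\mid\omega_t]=0$ and
\[
\|e\|^2\le4\kappa^2\|\nabla h\|_\infty^2\,\E_s|h|^2 ,
\]
which does not depend on $T$ or on $\psi_1$. By \eqref{eq:moreau},
\[
T\,\E|\lambda_1|^2\,\eta^{(T)}(s)\ge T\big(2\ip{\lambda_1}{r_1}-\|r_1\|^2\big)-\|e\|^2 .
\]
Letting $r_1\to r$ completes the proof.

\subsection{Proof of Theorem~\ref{th:scale}}

Let $P=P(B)$ be the effective price of type $s$. Consider any joint law of a random type $s'$ and two baselines $B',B$ such that $B\sim F_s$ and, given $s'$, $B'\sim F_{s'}$. Type $s'$ can enroll as type $s$ would, draw $B$ from its conditional law given $(s',B')$, and act as type $s$ would at baseline $B$. Its true reduction falls short of the simulated one by $B-B'$. Averaging over $s'$ gives
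\begin{equation}\label{eq:couple}
\E U(s')\ge U(s)+\E[P\cdot(B-B')]-\frac{\E|B-B'|^2}{2d}.
\end{equation}

\emph{Part i).} Take $B=s\Theta$ and $B'=s'\Theta$ in \eqref{eq:couple}, and let $s'\to s$ from both sides. Since $U\equiv0$, we get $\E[P\cdot\Theta]=0$. Maximizing \eqref{eq:jensen} under this constraint gives the bound.

\emph{Part ii).} With $y=q+d\lambda$, the realized payoff is
\[
c|y|-\frac{|B-y|^2}{2d}-\frac{dc^2}2-\lambda\cdot B .
\]
Its maximum over $y$ is $c|B|-\lambda\cdot B$, which has mean zero for every type. For $B\ne0$ the maximizer is $y=B+dc\,B/|B|$. Then $x/d=\lambda-cB/|B|$, and
\[
W(s)=\tfrac d2\big(|\lambda|^2-\E|\lambda-x/d|^2\big)=\tfrac d2(|\lambda|^2-c^2).
\]

\emph{Part iii).} For $\epsilon>0$ put $Y_\epsilon=\int_0^\epsilon e^{-X_r}dr$, with $X_r=\infty$ after killing. Since $X$ has independent and stationary increments,
\[
\Theta=Y_\epsilon+e^{-X_\epsilon}\Theta',
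\]
where $\Theta'$ has the law of $\Theta$ and is independent of $(X_\epsilon,Y_\epsilon)$. Apply \eqref{eq:couple} with $s'=se^{-X_\epsilon}\in[0,s]$, $B'=s'\Theta'$ and $B=s\Theta$. Since $U(s')\le U(s)$ and $0\le Y_\epsilon\le\epsilon$,
\[
s\,\E[PY_\epsilon]\le s^2\epsilon^2/(2d).
\]
By right continuity, $Y_\epsilon/\epsilon\to1$ almost surely. Dominated convergence gives $\E P\le0$, that is, $\E_sx\le0$.

It remains to check the examples. The exponential law arises from $X=0$ killed at rate one. For a nonzero subordinator with Laplace exponent $\varphi$, the integral $\int_0^\infty e^{-X_r}dr$ has $j$-th moment $j!/\prod_{i\le j}\varphi(i)$, and these moments determine its law \cite{by}.

For $a>1$, the compound Poisson exponent $\varphi(y)=y/(y+a-1)$ gives the moments $a(a+1)\cdots(a+j-1)$. These are the moments of the Gamma law with shape $a$. For $0<\beta<1$, the function
\begin{align*}
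\varphi(y)&=\frac{\Gamma(\beta y+1-\beta)}{\beta\,\Gamma(\beta y)}\\
&=\frac{1-\beta}{\Gamma(1+\beta)}\int_0^\infty(1-e^{-\beta yr})\frac{e^r\,dr}{(e^r-1)^{2-\beta}}
\end{align*}
is a Laplace exponent. It gives the moments $\Gamma(1+\beta j)$ of the Weibull law with shape $1/\beta$. A linear change of time gives any scale.

\subsection{Proof of Theorem~\ref{th:linear}}

The quadratic penalty $\phi=|B-\E_s[B\mid Z]|^2$ satisfies $\E_{s'}\phi-\E_s\phi=\E|H(s'-s)|^2$. This verifies Assumption~\ref{as:penalty}.

Under the stated tariff, the optimal reduction is $x=dP^\circ$, which is adapted. Since $\E[H^\top P^\circ]=0$, the term $P^\circ\cdot(\E[B^0\mid Z]-B)$ has mean zero for every type, and $\ip{\lambda}{P^\circ}=\|P^\circ\|^2$. Hence $U\equiv0$ and $W=d\|P^\circ\|^2/2$. Theorem~\ref{th:bound}~i) then gives $\|P^\circ\|^2\le\Lambda\eta(s)$.

Conversely, let $s$ be interior and let $H_j$ be the $j$-th column of $H$. For $\psi\in\cC$,
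\[
\partial_{s'_j}\E_{s'}\psi\big|_{s'=s}=\ip{D\psi}{H_j}.
\]
As in Step~2 of the proof of Theorem~\ref{th:season}, this implies $\ip{P^*}{H_j}=0$ for all $j$. Therefore $\|P^*\|^2=\ip{\lambda}{P^*}=\ip{P^\circ}{P^*}$. So $\Lambda\eta(s)=\|P^*\|^2\le\|P^\circ\|^2$.

\end{document}
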